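# On the Optimal Complexity of $p$-norm Path Following in Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The goal of this paper is to determine how many times an $l_p$-regularized Multiple Kernel Learning ($l_p$-MKL) problem must be solved in order to know its solution, to relative accuracy $\epsilon$, for every $p$ in an interval $[p_e,p_0]$. Existing guarantees for this $p$-norm path require that the kernels do not interact. For other solution paths of penalized least squares, the best general rate that needs no assumption on the data is $1/\sqrt\epsilon$.

We prove that, for the square loss and any fixed $1<p_e<p_0$, the worst-case complexity of the path is
$$\tilde\Theta\big(\epsilon^{-(p_e+1)/(3p_e+1)}\big).$$
The exponent is always below $1/2$. The upper bound holds for arbitrary kernels and labels, is polylogarithmic in the number of kernels, and involves no condition number. It is attained by linear interpolation with bisection. The lower bound applies to every method that combines stored vectors linearly, so higher order predictors cannot improve the exponent.

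We also bound how often discarded kernels can return, which gives an amortized form of the monotonicity conjecture of Jawanpuria, Varma and Nath. Finally, we show that the improvement depends on the loss: SVM paths can have complexity $\Omega(1/\sqrt\epsilon)$ on every interval of exponents.

## 1. Introduction

When each input feature is given its own kernel, learning a weighted combination of the kernels performs non-linear feature selection. Under $l_p$ regularization, the exponent $p$ controls how concentrated the weights are, and its best value depends on the application (Kloft et al., 2011). Jawanpuria et al. (2014) therefore proposed tracing the solution as $p$ varies. They conjectured that a kernel whose weight has dropped below a tolerance never returns as $p$ decreases. They proved this for a family of kernel alignment objectives and built a predictor-corrector algorithm on it.

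Those objectives separate over the kernels. Under the square loss, where the kernels compete to explain the labels, the same paper exhibits a weight that falls to zero and then recovers, and it leaves the analysis of such formulations open. These events also obstruct the usual error analysis of path following, because the curvature of the regularizer is unbounded near a vanishing weight. It was thus unclear whether a first or second order predictor has any worst-case advantage over a warm start.

Our aim is to settle the complexity of this path. The starting point is that a quadratic loss forces the squared length of each short chord of the path, measured in the Hessian metric, to agree with the value predicted by its tangents up to third order. A kernel that changes rapidly relative to its own size makes the chord fall short, on average over scales. This limits the combined roughness of all the kernel weights, whatever the data.

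We make the following contributions: (a) a regularity theorem for the $p$-norm path that holds on every data set, and a resulting bound on the number of violations of monotonicity (Theorems 1 and 2); (b) a certified algorithm that makes $\tilde O(\epsilon^{-(p_e+1)/(3p_e+1)})$ solves (Theorem 3); and (c) lower bounds showing that this exponent is optimal and that no such improvement exists for the SVM (Theorems 4 and 5). The exponent is $3/7$ at $p_e=2$. It tends to $1/2$ as $p_e\to1$ and to $1/3$ as $p_e\to\infty$.

## 2. Related Work

Path following has mostly been studied for the regularization constant. Exact paths can have exponentially many pieces, both for the SVM (Gärtner et al., 2012) and for the Lasso (Mairal & Yu, 2012). For approximate paths, Giesen et al. (2010) obtained $O(1/\epsilon)$ pieces. This was improved to $O(1/\sqrt\epsilon)$ by Mairal & Yu (2012) for the Lasso, and by Giesen et al. (2012) for objectives that are concave in the parameter. The latter rate is optimal for piecewise constant paths. Ndiaye et al. (2019) relate the rate to the uniform convexity of the loss, which again gives $1/\sqrt\epsilon$ for the square loss.

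Curved paths are usually traced by predictor-corrector methods (Bach et al., 2004; Rosset, 2004). Faster rates are known when the objective or the path is highly smooth (Liu & Grigas, 2023; Dong et al., 2025). Their constants involve condition numbers and higher derivatives, and Theorem 4 shows that such rates cannot hold uniformly over $l_p$-MKL instances.

Less is known about paths in the exponent. Gupta et al. (2023) cover all $l_p$ objectives by a small set of solutions, each used unchanged over a range of $p$. The closest work is Jawanpuria et al. (2014), whose guarantees cover alignment objectives and mutually orthogonal rank one kernels. We know of no earlier bound below $1/\sqrt\epsilon$ that holds on all data sets for either the $p$-norm path or the regularization path of $l_p$-MKL.

Our proofs borrow several classical ideas. Comparing the increments of $f$ and $|f|^{s-2}f$ is the theme of the Stroock–Varopoulos inequality (Varopoulos, 1985), and Lemma 1 does this through a logarithmic Hardy inequality. Lemma 2 quantifies the superharmonicity of Riesz kernels (Landkof, 1972). We also use Gaussian projections (Marcinkiewicz & Zygmund, 1939), adaptive partitions (Birman & Solomjak, 1967) and a standard trace bound on rank (see Alon, 2009).

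## 3. $l_p$-MKL with Square Loss

Fix $1<p_e<p_0<\infty$ and let $0<\epsilon\le1$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and those written $C$, depend only on $p_e$ and $p_0$. We write $|\cdot|$ for the Euclidean norm and $\{x\}^\beta=\operatorname{sign}(x)|x|^\beta$. The letters $t,u,v$ denote values of $p$.

Given labels $\mathbf y\neq0$ and gram matrices $K_i=X_iX_i^\top$, $i=1,\dots,r$, of any rank, we study formulation (7) of Jawanpuria et al. (2014):
$$V(p)=\min_{\eta\ge0}\max_\alpha\ \mathbf y^\top\alpha-\frac12\alpha^\top\Big(\sum_i\eta_iK_i+\frac{I}{2\lambda_1}\Big)\alpha+\lambda_2\sum_i\eta_i^p. \tag{1}$$
By rescaling $\mathbf y$ we take $\lambda_2=1$. Write $Xw=\sum_iX_iw_i$. The inner maximum equals $\min_w\lambda_1|\mathbf y-Xw|^2+\sum_i|w_i|^2/(2\eta_i)$. Eliminating $\eta$ in the usual way (Micchelli & Pontil, 2005) gives $V(p)=\min_w\Phi_p(w)$, where
$$\Phi_p(w)=\lambda_1|\mathbf y-Xw|^2+\sum_iF_p(w_i),\qquad F_p(w_i)=A(p)|w_i|^{s(p)}. \tag{2}$$
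Here $s(p)=2p/(p+1)\in(1,2)$ and $A(p)=(p+1)(2p)^{-p/(p+1)}$. The kernel weights are recovered as
$$\eta_i=\big(|w_i|^2/2p\big)^{1/(p+1)}. \tag{3}$$
We put $\sigma=s(p_e)$, so that $1/(1+\sigma)=(p_e+1)/(3p_e+1)$.

A vector $w$ is *$\epsilon$-optimal at $p$* if $\Phi_p(w)\le(1+\epsilon)V(p)$. The weights (3) are then $\epsilon$-optimal for (1). Accuracy is certified by the duality gap. With $x_i(w)=2\lambda_1X_i^\top(\mathbf y-Xw)$ and $G_p(w_i,x_i)=F_p(w_i)+F_p^*(x_i)-\langle w_i,x_i\rangle$, Fenchel duality gives
$$\Phi_p(w)-V(p)\le\operatorname{gap}_p(w):=\sum_iG_p(w_i,x_i(w)).$$
The conjugate $F_p^*$ is a multiple of $|x_i|^q$, where $q=s/(s-1)>2$.

The data will enter our path bound only through a number
$$L\ \ge\ L_0+\ln(r/\epsilon)+\max_p|\ln V(p)|,$$
where $L_0$ is a large constant. Evaluating (1) at the optimal weights for another exponent $p'$ shows that $V(p)\le V(p')+rV(p')^{p/p'}$. Hence one may take $L=O(1+\ln(r/\epsilon)+|\ln V(p')|)$ for any single $p'\in[p_e,p_0]$.

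Two elementary properties of $F_t$ will be used repeatedly.

**(P1)** For $w\ne0$, all eigenvalues of $H_t(w)=\nabla^2F_t(w)$ are $\asymp|w|^{s(t)-2}$. If $|\ln|w||\lesssim L$, then $|w|^{s(t)}$ changes by a bounded factor when $t$ moves by at most $1/L$, and $|\partial_t^j\nabla^kF_t(w)|\lesssim L^j|w|^{s(t)-k}$ for $j+k\le3$.

**(P2)** The Bregman divergence of $F_t$ between $w$ and $\tilde w$ is $\gtrsim\max(|w|,|\tilde w|)^{s(t)-2}|w-\tilde w|^2$.

## 4. Regularity & Monotonicity of the Kernel Selection Path

For the analysis we smooth the problem slightly. Let $\delta=e^{-10L}$ and append to each block $w_i$ a frozen coordinate equal to $\delta$, which $X$ ignores. Call the resulting objective $\Phi^\delta_t$ and its minimizer $z(t)$, with the frozen coordinates included. By the implicit function theorem, $z$ is smooth.

We have $0\le\Phi^\delta_t-\Phi_t\lesssim r\delta$. The smoothed optimal value $V^\delta$ is therefore $\asymp V$, and $\delta\le|z_i|\lesssim e^L$. By (P2), any $w$ with $\Phi_t(w)-V(t)\lesssim r\delta$ lies within $O(\sqrt{e^Lr\delta})$ of the minimizer of $\Phi_t$. Consequently,
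$$\Phi_t(w)-V(t)\lesssim r\delta\quad\Longrightarrow\quad|(w_i,0)-z_i(t)|\lesssim e^{-4L}\ \text{ for all } i. \tag{4}$$

A *window* is an interval $\mathcal I\subset[p_e,p_0]$ of length at most $1/L$. By (P1), $|dV^\delta/dt|\lesssim LV^\delta$, so $V$ varies by a bounded factor on a window. We write $V_{\mathcal I}$ for its minimum there.

**Theorem 1.** *Let $a=1+\sigma-\frac{\sigma-1}{2L}$ and*
$$P(t)=\sum_i|z_i(t)|^{s(t)}\left(\frac{|z_i'(t)|}{|z_i(t)|}\right)^{a}.$$
*For every data set and every window, $\int_{\mathcal I}P\lesssim L^aV_{\mathcal I}$.*

The analogous bound with $a=2$ follows from implicit differentiation and corresponds to the rate $1/\sqrt\epsilon$. At the other extreme, a block passing through the origin at constant speed would contribute $\int|t|^{s-a}dt$, which diverges at $a=1+s$. The theorem reaches this threshold even when many kernels interact.

We need two lemmas. Let $Y$ be a symmetric random variable with density $\omega(y)=\ln(1/|y|)-1+|y|$ on $[-1,1]$, and set $\omega=0$ elsewhere.

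**Lemma 1.** *Let $f\in C^1(\mathcal I)$ be real valued and let $h>0$. Let $D_v(l)\ge0$ be measurable, and continuous in $v$ for almost every $l$. Put $\underline D_t(l)=\min_{v\in[t,t+h]}D_v(l)$. Then*
$$\int_{[t,t+h]\subset\mathcal I}\big(f(t+h)-f(t)\big)\int_{f(t)}^{f(t+h)}\underline D_t(l)\,dl\,dt\ \le\ h^2\int_{\mathcal I}f'(v)^2\,\mathbb E\,D_v\big(f(v)+Yhf'(v)\big)\,dv.$$

**Proof.** Fix a level $l$ and let $d(v)=|f(v)-l|$. For $d>0$ define
$$\Lambda(d,k)=\sup_{\beta\ge0}\big[\beta k-d(e^\beta-1)\big].$$
This equals $k\,\omega(d/k)$ for $k>0$, and $0$ for $k\le0$.

Consider a component of $\{f\ne l\}$ with endpoints $c<c'$ and $f(c)=l$. For $c<v<\min(c',c+h)$, the choice $\beta=\ln\frac h{v-c}$ gives
$$\Lambda(d,hd')\ \ge\ d+h\Big(d\,\ln\frac h{v-c}\Big)'.$$
Since $d(v)=O(v-c)$, integration shows that
$$\int_c^Td\le\int_c^T\Lambda(d,hd')\qquad\text{for all }T\le\min(c',c+h).$$
The weight $m(u)=\min_{v\in[c,u]}D_v(l)$ is non-negative and non-increasing. It is therefore a mixture of indicators of intervals $(c,T)$, and the inequality persists when both integrands are multiplied by $m$.

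Suppose $l$ is strictly between $f(t)$ and $f(t+h)$. Then $u=t+h$ lies in such a component with $t<c<u$, and $\underline D_t(l)\le m(u)\le D_u(l)$. Summing over components,
$$\int\mathbf 1[l\text{ between }f(t),f(t+h)]\;d(t+h)\,\underline D_t(l)\,dt\le\int_{\{f\ne l\}}D_v(l)\,\Lambda(d,hd')\,dv.$$
Reversing time gives the same bound with $d(t)$ on the left and $-d'$ on the right. Add the two bounds. On the left, $d(t)+d(t+h)=|f(t+h)-f(t)|$. On the right, the integrand becomes $D_v(l)\,h|f'|\,\omega\big((l-f)/(hf')\big)$, read as $0$ where $f'=0$. Now integrate over $l$ and substitute $l=f+yhf'$. $\square$

**Lemma 2.** *Let $s\in[\sigma,s(p_0)]$, $0<\gamma<s-1$ and $\psi(\beta)=1-\frac12\big(|1+\beta|^{s-2}+|1-\beta|^{s-2}\big)$. Then the integral*
$$\kappa(s,\gamma)=\int_0^\infty\psi(\beta)\beta^{-1-\gamma}d\beta$$
*converges absolutely, and $\kappa(s,\gamma)\gtrsim s-1-\gamma$.*

**Proof.** The function $\psi$ is $O(\beta^2)$ at $0$, integrable near $1$ and bounded at infinity, which gives convergence. An antiderivative of $\psi(\beta)\beta^{-s}$ is
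$$\Psi(\beta)=\frac1{s-1}\Big[\frac{(k+1)^{s-1}+\{k-1\}^{s-1}}2-k^{s-1}\Big],\qquad k=1/\beta.$$
It is strictly negative. For $k\ge1$ this follows from concavity, and for $k<1$ from $(1+k)^{s-1}-(1-k)^{s-1}\le(2k)^{s-1}<2k^{s-1}$. Moreover, $\Psi$ is $O(\beta^{3-s})$ at $0$ and $O(\beta^{1-s})$ at infinity. With $\zeta=s-1-\gamma$, integration by parts therefore gives
$$\kappa=\int_0^\infty\Psi'\beta^\zeta d\beta=\zeta\int_0^\infty|\Psi|\beta^{\zeta-1}d\beta\ge\zeta\int_1^2\frac{|\Psi|}\beta\,d\beta\gtrsim\zeta.\qquad\square$$

**Proof of Theorem 1.** Write $V=V_{\mathcal I}$.

*Step 1: tangents.* Define $e_0=2\lambda_1|Xz'|^2$, $e_i=z_i'^\top H_t(z_i)z_i'$ for $i\ge1$, and $e=\sum_{i\ge0}e_i$. For $u,v\in\mathcal I$ let
$$\Gamma(v,u)=-\partial_v\partial_u\,\Phi_v^\delta(z(u))=-\sum_i\big\langle\partial_v\nabla F_v(z_i(u)),z_i'(u)\big\rangle.$$
Differentiating the optimality condition and pairing it with $z'$ gives $e(u)=\Gamma(u,u)$. By (P1) and Cauchy–Schwarz, $|\Gamma|\lesssim L\sqrt{Ve(u)}$ and $|\partial_v\Gamma|\lesssim L^2\sqrt{Ve(u)}$. Hence
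$$e\lesssim L^2V,\qquad|\partial_v\Gamma|\lesssim L^3V. \tag{5}$$

*Step 2: chords.* Let $t$ and $u=t+h$ lie in $\mathcal I$, and let $\Delta=z(u)-z(t)$. The quantity
$$S=\Phi^\delta_t(z(u))-\Phi^\delta_t(z(t))+\Phi^\delta_u(z(t))-\Phi^\delta_u(z(u))$$
is the integral of $\Gamma$ over $[t,u]^2$. By (5), $S=h\int_t^ue+O(L^3Vh^3)$.

Taylor's formula at the two minimizers also gives $S=2\lambda_1|X\Delta|^2+\sum_iS_i$, where
$$S_i=\int_0^1\Delta_i^\top\big[(1-\theta)H_t+\theta H_u\big](z_i(t)+\theta\Delta_i)\,\Delta_i\,d\theta.$$
Because the loss has a constant Hessian, Cauchy–Schwarz yields $2\lambda_1|X\Delta|^2\le h\int_t^ue_0$. The loss can thus be removed from the comparison:
$$h\int_t^u\sum_{i\ge1}e_i\le\sum_iS_i+O(L^3Vh^3),\qquad\sum_iS_i\lesssim L^2Vh^2. \tag{6}$$

*Step 3: reduction to scalars.* Let $g$ be a standard Gaussian vector, of the dimension of the block in question, and let $f_i(t)=\langle g,z_i(t)\rangle$. Set
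$$D_t(l)=c(t)|l|^{s(t)-2},\qquad c(t)=\frac{As(s-1)}{\mathbb E|g_1|^s}.$$
Splitting $\xi$ into components along and orthogonal to $w\neq0$, and using $\mathbb E|g_1|^s=(s-1)\mathbb E|g_1|^{s-2}$, we find
$$\xi^\top H_t(w)\xi=\mathbb E\big[D_t(\langle g,w\rangle)\langle g,\xi\rangle^2\big].$$

Since $|\partial_v\ln D_v(l)|\lesssim1+|\ln|l||$, we have $\underline D_t(l)\ge\big(1-Ch(1+|\ln|l||)\big)D_v(l)$ for all $v\in[t,u]$. Every point $w$ on the chord of $z_i$ has $\delta\le|w|\lesssim e^L$. For such points,
$$\mathbb E\big[\underline D_t(\langle g,w\rangle)\langle g,\xi\rangle^2\big]\ge(1-CLh)\,\xi^\top H_v(w)\xi.$$
Together with (6), this gives
$$h\int_t^u\sum_{i\ge1}e_i\le\sum_i\mathbb E\Big[(f_i(u)-f_i(t))\int_{f_i(t)}^{f_i(u)}\underline D_t(l)\,dl\Big]+O(L^3Vh^3).$$

Integrate over all $t$ with $[t,t+h]\subset\mathcal I$. By (5), the left side becomes $h^2\int_{\mathcal I}\sum_{i\ge1}e_i-O(L^2Vh^3)$. Apply Lemma 1 on the right, use $e_i=\mathbb E[f_i'^2D_v(f_i)]$, and divide by $h^2$:
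$$\sum_i\int_{\mathcal I}\mathbb E\Big[f_i'^2\big(D_v(f_i)-D_v(f_i+Yhf_i')\big)\Big]dv\le CL^2V\min(h,1/L). \tag{7}$$
We derived (7) for $h\le|\mathcal I|$. It also holds for larger $h$, because its left side is at most $\int_{\mathcal I}e$.

*Step 4: averaging over scales.* Let $\gamma=a-2$, which lies in $[(\sigma-1)/2,\,\sigma-1)$. Integrate (7) against $h^{-1-\gamma}dh$ over $(0,\infty)$. The right side gives $O(L^{a-1}V)$. On the left, average over the sign of $Y$ and substitute $\beta=h|Yf_i'/f_i|$. The result is
$$\mathbb E|Y|^\gamma\sum_i\int_{\mathcal I}c(v)\,\kappa(s(v),\gamma)\,\mathbb E\big[|f_i|^{s(v)-a}|f_i'|^a\big]dv.$$
Fubini's theorem applies by Lemma 2 and because $s(v)-a\ge\sigma-a>-1$.

Lemma 2 also gives $\kappa\gtrsim1/L$. With probability above $1/2$ we have both $|f_i|\le2|z_i|$ and $|f_i'|\ge|z_i'|/2$. As $s-a<0$, the last expectation is therefore $\gtrsim|z_i|^{s-a}|z_i'|^a$. We conclude that $L^{-1}\int_{\mathcal I}P\lesssim L^{a-1}V$. $\square$

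We next apply Theorem 1 to the monotonicity conjecture. For a tolerance $\tau\in(0,1]$, let $n_i$ be the largest number of disjoint subintervals of $[p_e,p_0]$ on each of which the optimal weight $\eta_i^*$ takes both a value $\le\tau/2$ and a value $\ge\tau$. This bounds the number of times kernel $i$ becomes active again after being discarded at level $\tau/2$.

**Theorem 2.** *With $L$ chosen for $\epsilon=\tau^{p_0}$, every data set satisfies*
$$\sum_in_i^{1+\sigma}\lesssim L^4\,\tau^{-p_0}\max_pV(p).$$

**Proof.** Let $\eta_i^\delta$ be obtained from $z_i$ by (3). By (4),
$$|\eta_i^\delta-\eta_i^*|\lesssim e^{-8L/(p_0+1)},$$
so the difference is at most $\tau/10$ when $L_0$ is large. Let $E_i$ be the set of exponents at which $0.6\tau\le\eta_i^\delta\le0.9\tau$. On $E_i$ we have $|z_i|^s\gtrsim\tau^{p_0}$ and $|(\ln\eta_i^\delta)'|\lesssim|z_i'|/|z_i|+L$.

The weight $\eta_i^\delta$ crosses this band at least $n_i$ times. By Hölder's inequality,
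$$n_i^a\lesssim\Big(\int_{E_i}\Big(\frac{|z_i'|}{|z_i|}+L\Big)\Big)^a\lesssim\tau^{-p_0}\int_{p_e}^{p_0}\big(|z_i|^{s-a}|z_i'|^a+L^a|z_i|^s\big).$$
Summing over $i$ and over $O(L)$ windows gives $\sum_in_i^a\lesssim L^{a+1}\tau^{-p_0}\max V$. In particular $n_i\le e^{O(L)}$, so $n_i^{1+\sigma}\lesssim n_i^a$. $\square$

For comparison, the penalty in (1) allows up to $V(p_0)\tau^{-p_0}$ kernels to be active at $p_0$ alone. The bound on the number of returns along the whole path has the same form, up to logarithms.

## 5. Optimal Path Following Algorithm

The algorithm chooses its own step sizes. Its two steps are as follows.

**Predictor:** Between two solved exponents, interpolate $w$ linearly and read off the kernel weights from (3).

**Corrector:** If the duality gap does not certify the interpolant, solve at the midpoint. A *solve* is any computation that returns a vector with duality gap at most $\delta=e^{-10L}$.

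---

**Algorithm 1** Certified $p$-norm Path by Bisection

**Input:** the data, $[p_e,p_0]$, $\epsilon$ and $L$.
**Output:** a piecewise linear path $\hat w$ on $[p_e,p_0]$.

1. Solve at $p_e$ and $p_0$. Mark $[p_e,p_0]$ as pending.
2. **while** some interval $J$ is pending **do**
   - Remove $J$, and let $\hat w(v)$ interpolate linearly between the solutions at its endpoints.
   - **if** $\operatorname{gap}_v(\hat w(v))\le\frac\epsilon2\Phi_v(\hat w(v))$ for all $v\in J$, output $\hat w$ on $J$.
   - **else** solve at the midpoint of $J$ and mark both halves as pending.

---

The test concerns an explicit function of one variable and needs no further solves.

**Theorem 3.** *On every data set, Algorithm 1 stops after*
$$O\big(L^{3/2}\,\epsilon^{-(p_e+1)/(3p_e+1)}\big)$$
*solves, and $\hat w(p)$ is $\epsilon$-optimal at every $p\in[p_e,p_0]$.*

The following lemma links the test to Theorem 1.

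**Lemma 3.** *If $J=[t,t+h]$ lies in a window $\mathcal I$, then for all $v\in J$,*
$$\operatorname{gap}_v(\hat w(v))\lesssim h^{a-1}\int_JP+(Lh)^4V_{\mathcal I}+e^{-L}\epsilon V_{\mathcal I}.$$

**Proof.** Let $w^0,w^1$ be the vectors returned at the endpoints. Since $x(\cdot)$ is affine, $\hat x=x(\hat w)$ is the linear interpolant of $x(w^0)$ and $x(w^1)$. We can therefore treat each kernel $i$ separately.

For $k=0,1$, define $\tilde w^k$ by $\nabla F_{t+kh}(\tilde w^k)=x_i(w^k)$. The Bregman divergence between $w_i^k$ and $\tilde w^k$ equals $G_{t+kh}(w_i^k,x_i(w^k))$, which is at most $\delta$. By (P2), $|w_i^k-\tilde w^k|\lesssim e^{-4L}$. By (4), both vectors, with a zero appended, lie within $\delta'=Ce^{-4L}$ of $z_i(t+kh)$.

Let $\tilde w$ be the linear interpolant of $\tilde w^0$ and $\tilde w^1$, and put
$$M=\max_J|z_i|+\delta',\qquad\ell=\int_J|z_i'|,\qquad\vartheta=\frac{\ell+2\delta'}M.$$
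Since $|\ln M|\lesssim L$, (P1) lets us evaluate $s$ at any point of $J$. We have $|\hat w_i|,|\tilde w|\le M$ and $|\hat x_i|\lesssim M^{s-1}$. Hence
$$G_v(\hat w_i,\hat x_i)\lesssim M^s,\qquad G_v(\hat w_i,\hat x_i)\le G_v(\tilde w,\hat x_i)+O(M^{s-1}\delta').$$

*Case 1: $\vartheta>1/4$.* We use the first bound.

*Case 2: $\vartheta\le1/4$.* Here $|\tilde w^1-\tilde w^0|\le\vartheta M$, $|\tilde w|\ge M/2$ throughout $J$, and $M\lesssim|z_i(t)|$. By (P1), the map
$$\theta\mapsto\nabla F_{t+\theta h}\big(\tilde w(t+\theta h)\big),\qquad\theta\in[0,1],$$
has second derivative $O(M^{s-1}(\vartheta+Lh)^2)$. Its linear interpolant is $\hat x_i$, so
$$|\hat x_i-\nabla F_v(\tilde w)|\lesssim M^{s-1}(\vartheta+Lh)^2.$$
Now $G_v(\tilde w,\hat x_i)$ is the Bregman divergence of $F_v^*$ between these two points. On the segment joining them, the Hessian of $F_v^*$ is $O(M^{(s-1)(q-2)})$. Since $(s-1)q=s$, we obtain $G_v(\tilde w,\hat x_i)\lesssim M^s(\vartheta+Lh)^4$.

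Because $\min(1,\vartheta)^4\lesssim(\ell/M)^a+\delta'/M$, both cases give
$$G_v(\hat w_i,\hat x_i)\lesssim M^{s-a}\ell^a+(Lh)^4|z_i(t)|^s+M^{s-1}\delta'.$$
By Hölder's inequality and $s<a$, the first term is $\lesssim h^{a-1}\int_J|z_i|^{s-a}|z_i'|^a$. Sum over $i$. The last terms total $O(re^{L}e^{-4L})$, which is $\lesssim e^{-L}\epsilon V_{\mathcal I}$. $\square$

**Proof of Theorem 3.** On an accepted interval, $V(v)\ge(1-\epsilon/2)\Phi_v(\hat w(v))$, so the output is $\epsilon$-optimal. It remains to count the rejected intervals, each of which costs one solve.

Take as windows the dyadic subintervals at the first depth where the length is at most $1/L$. There are $O(L)$ of them, and $O(L)$ intervals at smaller depths. Fix a window $\mathcal I$ and consider its dyadic subintervals $j$ levels further down. They have length $h\le2^{-j}/L$.

A rejected interval $J$ has gap above $\epsilon V_{\mathcal I}/2$ at some point. If $L_0$ is large and $2^j\ge C\epsilon^{-1/4}$, the last two terms of Lemma 3 account for at most half of this. Then $\int_JP\gtrsim\epsilon V_{\mathcal I}h^{1-a}$, and by Theorem 1 the number of rejections at level $j$ is
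$$O\big(2^{-j(a-1)}L/\epsilon\big).$$
This is less than one for large $j$, so the algorithm stops.

There are also at most $2^j$ rejections at any level $j$. Use this second bound while $2^j\le C(L/\epsilon)^{1/a}$, a range that includes all $2^j\le C\epsilon^{-1/4}$, and use the first bound afterwards. The two geometric sums total $O((L/\epsilon)^{1/a})$ per window.

Finally, $a>2$, $1/a\le1/(1+\sigma)+1/L$ and $L\ge\ln(1/\epsilon)$. Thus $(L/\epsilon)^{1/a}\lesssim L^{1/2}\epsilon^{-1/(1+\sigma)}$. $\square$

The proofs of Theorems 1 and 3 use only that $A>0$ and $s\in(1,2)$ in (2) are smooth functions on a compact interval, with $\sigma=\min s$. Taking $s$ constant and $A(t)=e^t$ gives the rate $\tilde O(\epsilon^{-1/(1+s)})$ for the ordinary regularization path of $l_p$-MKL, and of $l_s$-penalized least squares, over any fixed range of the regularization constant.

## 6. A Matching Lower Bound

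We bound the dimension of any linear space that contains an approximate path. A path with $n$ polynomial pieces of degree $d$ lies in a space of dimension at most $n(d+1)$, so the bound covers predictors of every order. It also covers expansions in arbitrary basis functions of $p$, and re-optimization over the span of stored solutions.

**Theorem 4.** *For all sufficiently small $\epsilon$ there is a data set with $N\asymp\epsilon^{-(p_e+1)/(3p_e+1)}$ examples, $N+1$ rank one kernels and $L=O(\ln(1/\epsilon))$ that has the following property. Every linear space containing an $\epsilon$-optimal vector for each $p\in[p_e,p_0]$ has dimension $\Omega(N)$.*

**Proof.** Let $y_j=j/N$ for $j=1,\dots,N$, and let $\lambda_1=N^{1-\sigma}$. Let $X_0$ be the all-ones vector, and let $X_j$ be $N^{1/\sigma}$ times the $j$-th unit vector. Write
$$\bar w_j=N^{1/\sigma}w_j,\qquad\rho_j=j/N-w_0-\bar w_j,\qquad\mu(p)=N^{1-s(p)/\sigma}\le1.$$
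Then
$$\Phi_p=N^{1-\sigma}\sum_j\rho_j^2+A|w_0|^s+\frac{A\mu}N\sum_j|\bar w_j|^s.$$
The choice $w_0=0$, $\bar w=\mathbf y$ shows that $V\le A$. The minimizer satisfies
$$\rho_j=\tfrac12As\mu N^{\sigma-2}\{\bar w_j\}^{s-1},\qquad\{w_0\}^{s-1}=\frac\mu N\sum_j\{\bar w_j\}^{s-1}. \tag{8}$$

*The intercept sweeps across many labels.* By (8), $\rho_j$ and $\bar w_j$ have the sign of $j/N-w_0$. This forces $w_0\in[0,1]$. It follows that $|\bar w_j|\le1$, $|\rho_j|\lesssim N^{\sigma-2}$ and $w_0\le\mu^{1/(s-1)}\le\mu$.

At $p_e$ we have $\mu=1$, and as $N\to\infty$,
$$w_0^{\sigma-1}=\int_0^1\{y-w_0\}^{\sigma-1}dy+o(1).$$
The limiting equation fails at $w_0=0$. Hence $w_0(p_e)\ge2c$ for a constant $c\in(0,1/4]$ and all large $N$. In particular $V(p_e)\asymp1$, so we may take $L=O(\ln(N/\epsilon))$.

Next, $\mu$ falls to $c$ at some $\bar p=p_e+O(1/\ln N)\le p_0$, and there $w_0\le c$. By continuity, for every integer $k\in[cN,2cN]$ there is $p_k\in[p_e,\bar p]$ with $w_0(p_k)=k/N$. At $p_k$ the weight of kernel $k$ is zero.

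*Each zero leaves a localized bend in the residuals.* At $p_k$, equation (8) gives $N\rho_j=R(j-k)$, where $R$ is the inverse of
$$x\mapsto x+\{x/\nu\}^{1/(s-1)},\qquad\nu=\tfrac12As\mu^{1+\sigma}\asymp1.$$
The function $R$ is odd, increasing, 1-Lipschitz and strictly concave on $[0,\infty)$. Define
$$B(w)_j=N(2\rho_{j+1}-\rho_j-\rho_{j+2}),\qquad1\le j\le N-2.$$
The labels cancel in this expression, so $B$ is linear in $w$.

At the minimizer $w^*$ for $p_k$, we have $B(w^*)_k=2R(1)-R(2)\ge2b$ for a constant $b>0$, because $(\nu,s)$ ranges over a compact set. The increments of $R$ along the integers lie in $[0,1]$, and they first increase and then decrease. Therefore $|B(w^*)|\le\|B(w^*)\|_1\le2$.

*The bends span a large space.* If $w^k$ is $\epsilon$-optimal at $p_k$, then $\lambda_1|X(w^k-w^*)|^2\le\epsilon A$. Hence
$$|B(w^k)-B(w^*)|\le4\sqrt{\epsilon AN^{1+\sigma}}.$$
This is at most $b$ when $N=\lfloor c'\epsilon^{-1/(1+\sigma)}\rfloor$ for a small constant $c'$.

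Form the square matrix $Z=(B(w^k)_j)$, indexed by the $n\asymp N$ integers in $[cN,2cN]$. Its diagonal entries are at least $b$, and its rows have norm at most $2+b$. Cauchy–Schwarz applied to the singular values gives
$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2}\ge\frac{b^2n}{(2+b)^2}. \tag{9}$$
Any linear space containing all the $w^k$ has at least this dimension. $\square$

## 7. Conclusions

We determined the worst-case complexity of the $p$-norm path of square loss MKL up to a factor $L^{3/2}$. Linear interpolation improves polynomially on the $1/\sqrt\epsilon$ rate with no assumption on the data, and no linear scheme achieves a better exponent. The exponent is set by kernel weights that touch zero and recover, which is the phenomenon Jawanpuria et al. (2014) identified. Such events prevent the selected sets from being nested, but Theorem 2 limits how often they matter at a given tolerance.

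Our bounds count solves and not the work inside each solve. The constants deteriorate as $p_e\to1$, and the endpoint $p=1$ is not covered. The exact logarithmic factors remain open.

## A. Analysis of $l_p$-MKL with Hinge Loss

We now replace the square loss in (2) by the hard margin constraints $y_j(Xw)_j\ge1$.

**Theorem 5.** *For all sufficiently small $\epsilon$ there is a hard margin problem with rank one kernels for which every linear space containing an $\epsilon$-optimal vector for each $p\in[p_e,p_0]$ has dimension $\Omega(1/\sqrt\epsilon)$.*

**Proof.** Let $\phi(p)=\frac12(1-1/s(p))\ln2$, which is strictly increasing. Choose $N\asymp1/\sqrt\epsilon$ exponents $p_j\in[p_e,p_0]$ whose values $\phi_j=\phi(p_j)$ are $2\sqrt{8\epsilon}$ apart, and write $s_j=s(p_j)$. Use scalar coefficients $w_a,w_b,w_c,w_1,\dots,w_N$, and put
$$\xi_j(w)=\tfrac12\big(e^{\phi_j}w_a+e^{-\phi_j}(w_b+w_c)\big).$$
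For each $j$ there are two training examples, which impose
$$\xi_j(w)\ge1,\qquad(1-8\epsilon)\,\xi_j(w)+8\epsilon\cdot\epsilon^{-1/s_j}w_j\ge1.$$

Fix $j$ and let $s=s_j$. Hölder's inequality gives
$$|w_a|^s+|w_b|^s+|w_c|^s\ge M|\xi_j(w)|^s,\qquad M=2e^{-s\phi_j}\in[1,2],$$
with equality at $(w_a,w_b,w_c)=(e^{-\phi_j},e^{\phi_j}/2,e^{\phi_j}/2)$. At that point $\xi_k=\cosh(\phi_k-\phi_j)$, which is $1$ for $k=j$ and at least $1+16\epsilon$ otherwise. Setting $w_j=\epsilon^{1/s}$ and the remaining coefficients to zero therefore gives a feasible vector. Hence $V(p_j)\le A(M+\epsilon)$.

An $\epsilon$-optimal $w$ at $p_j$ thus has $\|w\|_s^s\le M+4\epsilon$. Since $\xi_j(w)\ge1$, this implies
$$\sum_{k=1}^N|w_k|^s\le4\epsilon,\qquad\xi_j(w)\le1+4\epsilon.$$
The second constraint now forces $\epsilon^{-1/s}w_j\ge1/2$. So the row $\epsilon^{-1/s}(w_1,\dots,w_N)$ has $j$-th entry at least $1/2$ and Euclidean norm at most $4$. As in (9), the $N$ rows have rank at least $N/64$. $\square$

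The same order of growth holds for the hinge loss with penalty constant at least $1/\epsilon$. An $\epsilon$-optimal vector then has all margins at least $1-O(\epsilon)$, so a multiple of it is $C\epsilon$-optimal for the hard margin problem. It suffices to use the construction above with $C\epsilon$ in place of $\epsilon$.
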